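# On a Coverage Property of Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear inverse problem with Gaussian noise, the minimax linear estimator on a ball of the Besov space $B^r_{2\infty}$ is a Tikhonov estimator, and hence a posterior mean for a Gaussian prior. We prove that the credible balls of this prior are confidence sets on the whole Besov ball, with no inflation and no remainder term. This holds at every noise level, for any degree of ill-posedness, and for every credibility level $p\ge P(\chi_1^2\le 3)=0.9167\ldots$. This threshold cannot be lowered, the Besov ball cannot be dilated, and the credible radius is asymptotically the least possible.

**AMS classification:** 62G15, 62F15, 60E15, 65J20.

**Keywords:** Tikhonov regularization, linear inverse problem, credible ball, confidence set, Gaussian quadratic form.

## 1. Introduction

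A Tikhonov estimator is the posterior mean for a Gaussian prior. Ermakov [8, 9] found that, with a suitable penalty, it is also the minimax linear estimator on a ball of $B^r_{2\infty}$. The corresponding prior depends neither on the operator nor on the noise level. The largest mean squared error on the ball is exactly the trace of the posterior covariance.

Thus the posterior bounds the *mean* of the true loss. We ask whether it also bounds the *quantiles*. In other words, is the 95% credible ball a 95% confidence set on the Besov ball? We show that it is, at every noise level. The same holds for every level $p\ge P(\chi^2_1\le3)$, and in general for no smaller level.

Earlier work on such balls is mostly asymptotic. Cox [6] and Freedman [10] showed that, for almost every solution drawn from a prior of this type, the coverage comes arbitrarily close to zero as the noise decreases. This does not conflict with our result, because the Besov ball has prior probability zero. Knapik, van der Vaart and van Zanten [13, Theorem 4.2] treated mildly ill-posed problems on Sobolev balls. There the coverage tends to one under undersmoothing. At the rate-optimal scaling it can tend to any value in $[0,1)$ along bounded sequences of solutions.

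Other positive results enlarge the radius [15], use a weaker norm [5], or bound a coverage error in finite samples [14, 17]. We know of no earlier result giving the nominal coverage at all noise levels for an uninflated credible ball of asymptotically optimal radius. Unlike [15], we take the smoothness class as known.

The number $0.917$ was found numerically by Kaplan and Liu [12] for intervals around a single biased normal estimator. The related critical value $\sqrt3$ also appears in [2]. Our result shows that the same threshold governs infinitely many coordinates, even though the solution may move energy between them.

The proof compares a noncentral Gaussian quadratic form with a central one. Interpolating Laplace transforms, which reduces such a comparison to locating a mode, is a known method for central forms [3, 16, 11]. We locate the mode by using Ehrhard's inequality [7] and then following it under the heat flow.

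Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$. We write $F_d$ and $f_d$ for the distribution function and density of $\chi^2_d$, and set both to zero on $(-\infty,0]$.

## 2. Main Results

As in [8], we work in the eigenbasis of the operator and observe
$$y_j=a_jx_j+\epsilon\sigma_j\xi_j,\qquad j\ge1. \tag{2.1}$$
Here $x\in\ell_2$ is unknown, the numbers $a_j\ne0$, $\sigma_j>0$, $\epsilon>0$ are known, and the $\xi_j$ are independent standard normal variables. Put $s_j=\epsilon\sigma_j/|a_j|$.

For a positive sequence $\theta\in\ell_2$ define
$$B(\theta)=\Big\{x:\ \sum_{j\ge k}x_j^2\le\sum_{j\ge k}\theta_j^2\ \text{ for all }k\ge1\Big\}. \tag{2.2}$$
The Besov ball $\{x:\sup_k k^{2r}\sum_{j\ge k}x_j^2\le P_0\}$, $r>0$, is the case
$$\theta_j^2=P_0\big(j^{-2r}-(j+1)^{-2r}\big). \tag{2.3}$$

The Tikhonov estimator with penalty $\epsilon^2\sum x_j^2/\theta_j^2$ is
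$$\hat x_j=\lambda_j\,y_j/a_j,\qquad \lambda_j=\frac{\theta_j^2}{\theta_j^2+s_j^2}.$$
Under the prior $\bigotimes N(0,\theta_j^2)$ the posterior is $\bigotimes N(\hat x_j,v_j)$, where $v_j=\lambda_js_j^2$. The credible ball of level $p$ has centre $\hat x$ and the nonrandom radius $\rho_p$ given by
$$P\Big(\sum_j v_jZ_j^2\le\rho_p^2\Big)=p.$$

We use the following assumptions.

**A1.** The sequence $s_j$ is nondecreasing.

**A2.** The sequence $s_j/\theta_j$ is nondecreasing.

**B($d$).** The indices split into consecutive finite groups, each with at least $d$ elements, on which $s_j$ and $\theta_j$ are constant.

For the Besov ball, A2 is the non-strict form of assumption A in [8], and it follows from A1. Assumption B(1) always holds. Put
$$p_d=F_d(d+2),\qquad\text{so that}\quad p_1=0.9167\ldots,\quad p_2=1-e^{-2}=0.8646\ldots$$

**Theorem 2.1.** *Assume A1, A2 and B($d$). Then, for every $\epsilon>0$ and every $p\in[p_d,1)$,*
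$$\inf_{x\in B(\theta)}P_x\big(\|\hat x-x\|\le\rho_p\big)\ge p. \tag{2.4}$$
*Of the inequalities in (2.2), only those in which $k$ begins a group are needed.*

The next theorem shows that the level, the Besov radius and the credible radius are all sharp.

**Theorem 2.2.** *Let $\theta$ be given by (2.3), assume A1, and let $0<p<1$.*

*(i) If $p<p_1$ and $a_j=\sigma_j=P_0=1$, there are $r$ and $\epsilon$ for which $P_\theta(\|\hat x-\theta\|\le\rho_p)<p$.*

*(ii) For every $\kappa>1$ we have $P_{\kappa\theta}(\|\hat x-\kappa\theta\|\le\rho_p)\to0$ as $\epsilon\to0$.*

*(iii) Let statistics $\tilde x,\tilde\rho$ satisfy $\inf_{x\in B(\theta)}P_x(\|\tilde x-x\|\le\tilde\rho)\ge p$ for all $\epsilon$. Then, for every $\eta\in(0,1)$,*
$$\liminf_{\epsilon\to0}\ \sup_{x\in B(\theta)}P_x\big(\tilde\rho>(1-\eta)\rho_p\big)\ge p .$$
*In particular, a nonrandom $\tilde\rho$ is at least $(1-o(1))\rho_p$.*

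**Example 2.1.** For white noise and the Besov ball, the assumptions with $d=1$ say only that the $|a_j|$ are listed in nonincreasing order. So (2.4) holds for every injective compact operator, however fast its singular values decay.

It also holds for credible balls in any norm $(\sum q_jx_j^2)^{1/2}$ with $q_j>0$ nondecreasing and $\sum q_j\theta_j^2<\infty$. This includes the Sobolev norms of order in $[0,r)$. Indeed, summation by parts gives $\sqrt q\,x\in B(\sqrt q\,\theta)$, and rescaling by $\sqrt{q_j}$ preserves A1 and A2.

**Example 2.2.** Consider deconvolution of a mean-zero function on the circle in white noise. Suppose the Fourier coefficients of the kernel have positive nonincreasing moduli. Give the sine and the cosine of frequency $l$ the prior variance $\frac12P_0(l^{-2r}-(l+1)^{-2r})$. Then B(2) holds. Hence every level $p\ge1-e^{-2}$, including 90%, is valid for all functions whose energy at frequencies $\ge l$ is at most $P_0l^{-2r}$ for each $l$.

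**Example 2.3.** The bound (2.4) can be close to equality. Take (2.3), $\sigma_j=1$ and $|a_j|=j^{-\gamma}$ with $\gamma\ge0$. At $x=\theta$ the true and posterior squared losses have equal means and are asymptotically normal. Their variances are $2\sum v_j^2(1-(1-\lambda_j)^2)$ and $2\sum v_j^2$. Passing to beta integrals gives
$$\lim_{\epsilon\to0}P_\theta(\|\hat x-\theta\|\le\rho_p)=\Phi\left(\frac{\Phi^{-1}(p)}{\sqrt{1-\alpha(\alpha+1)/6}}\right),\qquad\alpha=\frac{4\gamma+1}{2r+2\gamma+1}.$$
For $\gamma=0$, $r=3/2$ and $p=0.95$ the limit is $0.954\ldots$.

## 3. Proof of Theorem 2.1

We encode quadratic forms by measures. For a finite positive measure $\mu$ with bounded support in $[0,\infty)$, let $Q_\mu\ge0$ be a random variable with Laplace transform
$$L_\mu(z)=\exp\Big\{-\int\frac{z}{1+2cz}\,\mu(dc)\Big\},\qquad z\ge0. \tag{3.1}$$
For $\mu=m\delta_0$ this is the constant $m$. For $\mu=m\delta_c$ with $c>0$, it is the sum of a Poisson$(m/2c)$ number of independent copies of $c\chi_2^2$. Adding measures corresponds to adding independent variables, and a general $Q_\mu$ is a weak limit of such sums. These laws belong to Bondesson's class [4].

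Let $\ell[a,b]$ be Lebesgue measure on $[a,b]$. Then $L_{\ell[0,c]}(z)=(1+2cz)^{-1/2}$, and $(\sqrt c\,Z+b)^2$ corresponds to $\ell[0,c]+b^2\delta_c$. Put
$$c_j=\lambda_j^2s_j^2,\qquad w_j=(1-\lambda_j)^2,\qquad\text{so that}\quad v_j-c_j=w_j\theta_j^2 .$$
The error $\hat x_j-x_j$ has variance $c_j$ and squared mean $w_jx_j^2$. Hence $\|\hat x-x\|^2$ and $\sum v_jZ_j^2$ correspond to
$$\mu_x=\sum_j\big(\ell[0,c_j]+w_jx_j^2\delta_{c_j}\big)\qquad\text{and}\qquad\nu=\sum_j\ell[0,v_j].$$

Write $\mu\preceq\nu$ if $\int\phi\,d\mu\le\int\phi\,d\nu$ for all nonnegative nondecreasing $\phi$. Call a measure *saturated* if, for some $v>0$, it is supported in $[0,v]$ and is at least $d\,\ell[0,v]$. The following comparison is proved in Section 4.

**Proposition 3.1.** *Let $\mu\preceq\nu$ be measures as in (3.1), with $\nu$ saturated. If $P(Q_\nu\le t)\ge p_d$, then $P(Q_\mu\le t)\ge P(Q_\nu\le t)$.*

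This does not apply directly. The relation $\mu_x\preceq\nu$ can fail, because $x$ may put into a low coordinate the energy that the prior gives to higher ones. We therefore insert two intermediate measures.

First replace each $x_j^2$ by its average over its group. This leaves $\mu_x$ unchanged. Both sides of (2.2) are now affine in $k$ between consecutive group starts, so (2.2) holds for all $k$ once it holds at the starts. The set $J=\{j:x_j^2>\theta_j^2\}$ is a union of groups.

Let $S_j^+=\sum_{i\ge j}(x_i^2-\theta_i^2)_+$ and $S_j^-=\sum_{i\ge j}(\theta_i^2-x_i^2)_+$. By (2.2), $S_j^+\le S_j^-$. Let $\pi_{jk}$ be the length of $(S^+_{j+1},S^+_j]\cap(S^-_{k+1},S^-_k]$. Then
$$\sum_k\pi_{jk}=(x_j^2-\theta_j^2)_+,\qquad\sum_j\pi_{jk}\le(\theta_k^2-x_k^2)_+. \tag{3.2}$$
If $\pi_{jk}>0$, then $j\in J$, $k\notin J$ and $S^-_{k+1}<S_j^+\le S_j^-$, so $k>j$. Below we consider only such pairs.

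Let $V_k$ be uniform on $[\lambda_k^2,\lambda_k]$, so that $s_k^2V_k$ is uniform on $[c_k,v_k]$. Let $\Gamma_{jk}$ be the law of $\min(s_k^2V_k,c_j)$, and put $\beta_j=(c_j+v_j)/2$. Define
$$\omega=\sum_j\ell[0,c_j]+\sum_{j\in J}2\ell[c_j,\beta_j]+\sum_{k\notin J}w_kx_k^2\delta_{c_k},$$
$$\mu_1=\omega+\sum_{j,k}\pi_{jk}w_j\delta_{c_j},\qquad\mu_2=\omega+\sum_{j,k}\pi_{jk}w_k\Gamma_{jk}.$$
The theorem follows from the chain
$$p=P(Q_\nu\le t)\le P(Q_{\mu_2}\le t)\le P(Q_{\mu_1}\le t)\le P(Q_{\mu_x}\le t),\qquad t=\rho_p^2. \tag{3.3}$$

*The first inequality.* For $j\in J$ we have $2\ell[c_j,\beta_j]\preceq\ell[c_j,v_j]$. For $k\notin J$, the measure $\ell[c_k,v_k]$ is $w_k\theta_k^2$ times the law of $s_k^2V_k$. So (3.2) gives
$$w_kx_k^2\delta_{c_k}+\sum_j\pi_{jk}w_k\Gamma_{jk}\preceq\ell[c_k,v_k].$$
Hence $\mu_2\preceq\nu$. Since $v_j\to0$, the largest $v_j$ is attained on a whole group. Thus $\nu$ is saturated and Proposition 3.1 applies.

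*The second inequality.* We show that it holds for every $t$. We begin with the bound
$$b_{jk}:=w_k\int\frac{\beta_j-c_j}{\beta_j-c}\,\Gamma_{jk}(dc)-w_j\ge0. \tag{3.4}$$
Write $\lambda=\lambda_j$, $\lambda'=\lambda_k$, $D=\lambda-\lambda'$ and $M=E(\lambda^2-V_k)_+$. By A2, $D\ge0$. By A1, $\int(c_j-c)\Gamma_{jk}(dc)\le s_j^2M$. Also $\beta_j-c_j=s_j^2\lambda(1-\lambda)/2$. By Jensen's inequality, the integral in (3.4) is therefore at least
$$\Big(1+\frac{2M}{\lambda(1-\lambda)}\Big)^{-1}.$$
Since $w_k/w_j=(1+D/(1-\lambda))^2$, it suffices to prove
$$M\le\lambda D+\frac{\lambda D^2}{2(1-\lambda)} .$$
If $\lambda'\ge\lambda^2$, then
$$M=\frac{(\lambda^2-\lambda'^2)^2}{2(\lambda'-\lambda'^2)}\le\frac{\lambda^2-\lambda'^2}{2}\le\lambda D .$$
If $\lambda'<\lambda^2$, then
$$M=\lambda^2-\frac{\lambda'+\lambda'^2}{2}=\lambda D+\frac{\lambda'}{2}\big(D-(1-\lambda)\big)\le\lambda D+\frac{\lambda' D^2}{8(1-\lambda)}.$$
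This proves (3.4).

Now put $\mu^h=(1-h)\mu_1+h\mu_2$. Differentiating (3.1) in $h$ gives
$$\int_0^\infty e^{-zt}\big[P(Q_{\mu_1}\le t)-P(Q_{\mu_2}\le t)\big]dt=\int_0^1\sum_{j,k}\pi_{jk}\,L_{\mu^h}(z)\int\frac{(w_k\Gamma_{jk}-w_j\delta_{c_j})(dc)}{1+2cz}\,dh. \tag{3.5}$$
For $0\le c\le c_j$ we have the identity
$$\frac1{1+2cz}=\frac{\beta_j-c_j}{\beta_j-c}\cdot\frac1{1+2c_jz}+\frac{c_j-c}{\beta_j-c}\cdot\frac{1+2\beta_jz}{(1+2c_jz)(1+2cz)} .$$
Moreover, $L_{2\ell[c_j,\beta_j]}(z)=(1+2c_jz)/(1+2\beta_jz)$. So the factor multiplying $\pi_{jk}$ in (3.5) equals
$$b_{jk}\frac{L_{\mu^h}(z)}{1+2c_jz}+w_k\int\frac{c_j-c}{\beta_j-c}\cdot\frac{L_{\mu^h-2\ell[c_j,\beta_j]}(z)}{1+2cz}\,\Gamma_{jk}(dc).$$
Since $b_{jk}\ge0$ and $\mu^h\ge\omega\ge2\ell[c_j,\beta_j]$, this is the Laplace transform of a positive measure. Hence so is (3.5). By uniqueness of Laplace transforms, the bracket in (3.5) is nonnegative almost everywhere. By right continuity it is nonnegative everywhere.

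*The third inequality.* For each $j\in J$, take the part $w_j\theta_j^2=2(\beta_j-c_j)$ of the atom of $\mu_x$ at $c_j$ and spread it uniformly over $[c_j,\beta_j]$. By (3.2) the result is $\mu_1$, so $\mu_x\preceq\mu_1$.

The top of the support of $\mu_1$ is the largest of the numbers $c_j$, $j\ge1$, and $\beta_j$, $j\in J$. It is attained on a whole group, so $\mu_1$ is saturated. The first two inequalities give $P(Q_{\mu_1}\le t)\ge p_d$, and Proposition 3.1 applies again. This proves (3.3). ∎

## 4. Proof of Proposition 3.1

Ehrhard's inequality [7] states that, for the standard Gaussian measure $\gamma$ on $\mathbb R^n$, convex sets $K,K'$ of positive measure and $0<a<1$,
$$\Phi^{-1}\big(\gamma(aK+(1-a)K')\big)\ge a\,\Phi^{-1}(\gamma(K))+(1-a)\,\Phi^{-1}(\gamma(K')). \tag{4.1}$$

**Lemma 4.1.** *Every $Q_\mu$ has the law of $\psi(Z)$ for a convex function $\psi:\mathbb R\to\mathbb R$.*

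*Proof.* For a random variable $X$ put $\psi_X(z)=\min\{t:P(X\le t)\ge\Phi(z)\}$. Then $X$ has the law of $\psi_X(Z)$. If $X$ is a convex function of a standard Gaussian vector, then $\psi_X$ is convex. This is a well-known consequence of (4.1) for sublevel sets. Convexity of $\psi_X$ survives weak limits, because quantile functions converge on a dense set.

For $0<q<1$, the variable $c(Z_1^2+Z_2^2+2\log q)_+$ is convex in $(Z_1,Z_2)$. It vanishes with probability $1-q$, and otherwise has the law of $c\chi^2_2$. The sum of $n$ independent copies with $q=m/(2cn)$ converges weakly to $Q_{m\delta_c}$. Finite independent sums and one more weak limit give every $Q_\mu$. ∎

The threshold $p_d$ comes from the next lemma.

**Lemma 4.2.** *Let $U$ be a concave function of $Z$. If $EF_d(U)>p_d$, then $Ef'_{d+4}(U)\le0$.*

*Proof.* Put $n=d+2$, which is the mode of $f_{d+4}$.

*Step 1: reduction to Gaussian $U$.* The functions $F_d$ and $f'_{d+4}$ are bounded and continuous on $\mathbb R$. We may therefore add to $U$ an independent centred normal variable of small variance, and let this variance tend to zero at the end. Then $g(u)=\Phi^{-1}(P(U>u))$ is finite and smooth, with $g'<0$. By (4.1) it is concave.

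Direct differentiation gives $f''_{d+4}(u)=f_d(u)\,((u-n)^2-2n)/(4dn)$ for $u>0$. Hence
$$EF_d(U)=\int_0^\infty f_d\,\Phi(g)\,du,\qquad Ef'_{d+4}(U)=\int_0^\infty\frac{(u-n)^2-2n}{4dn}\,f_d\,\Phi(g)\,du. \tag{4.2}$$

If $g$ is affine, $U$ is already Gaussian. Otherwise, let $g_b$ be the affine function that agrees with $g$ at $n\pm b$, and let $g_0$ be the tangent at $n$. The integral $\int f_d\Phi(g_b)$ is continuous in $b$, and at $b=0$ it is at least $EF_d(U)$. For each $u$, the value $g_b(u)$ is eventually nonincreasing in $b$ and strictly below $g(u)$. So the limit of the integral as $b\to\infty$ is less than $EF_d(U)$.

Choose $b$ with $\int f_d\Phi(g_b)=EF_d(U)$. Let $U_b$ be the Gaussian variable with $P(U_b>u)=\Phi(g_b(u))$. Then $EF_d(U_b)=EF_d(U)$, so (4.2) gives
$$Ef'_{d+4}(U)-Ef'_{d+4}(U_b)=\int_0^\infty\frac{(u-n)^2-b^2}{4dn}\,f_d\,\big(\Phi(g)-\Phi(g_b)\big)\,du\le0 .$$
The inequality holds because $g\ge g_b$ on $[n-b,n+b]$ and $g\le g_b$ elsewhere. It thus suffices to treat Gaussian $U$.

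*Step 2: the mode under the heat flow.* For $\tau>0$ let
$$G(m,\tau)=Ef_{d+4}(m+\sqrt\tau Z).$$
As a function of $m$, this is a smooth positive log-concave density, and $G_\tau=G_{mm}/2$. From $2uf'_{d+4}(u)=(n-u)f_{d+4}(u)$ and Gaussian integration by parts,
$$2\tau G_{mm}+(2m+\tau)G_m+(m-n)G=0 .$$
At a point where $G_m=0$, this equation and its derivative in $m$ give
$$2\tau G_{mm}=-(m-n)G,\qquad 2\tau G_{mmm}+(2m+\tau)G_{mm}+G=0. \tag{4.3}$$
By log-concavity such a point is a maximum. If $G_{mm}$ vanished there, (4.3) would give $G_{mmm}\ne0$, which is impossible at a maximum. So the critical point $m(\tau)$ is nondegenerate, unique and smooth in $\tau$, and
$$m'=-\frac{G_{mmm}}{2G_{mm}}. \tag{4.4}$$
Here and below, $G$ and its derivatives are evaluated at $(m(\tau),\tau)$.

Put $\zeta=-2G_{mm}/G>0$. By (4.3) and (4.4), $m=n+\tau\zeta$ and $\tau m'=m/2+\tau/4-1/(2\zeta)$. Therefore
$$\tau^2\zeta'=\frac n2-\frac1{2\zeta}+\frac{\tau(1-2\zeta)}4 . \tag{4.5}$$
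Let $H(m,\tau)=Ef_d(m+\sqrt\tau Z)$. Comparing Fourier transforms gives $H=(1+2\partial_m)^2G$. At the mode, $H=G(1-2\zeta)$, so $\zeta<1/2$.

We claim that $\zeta'<0$ everywhere. At a zero of $\zeta'$, differentiating (4.5) gives $\tau^2\zeta''=(1-2\zeta)/4>0$. Hence, if $\zeta'(\tau_0)\ge0$, then $\zeta$ increases on $(\tau_0,\infty)$, and there $m(\tau)\ge\zeta(\tau_0)\tau$. As $\tau\to\infty$, the quantity
$$\sqrt{2\pi\tau}\,G(m,\tau)=E\exp\{-(m-\chi^2_{d+4})^2/(2\tau)\}$$
would then tend to $0$ at $m=m(\tau)$ and to $1$ at $m=0$. This contradicts the maximality of $m(\tau)$ and proves the claim.

*Step 3: conclusion.* Put $I(\tau)=EF_d(m(\tau)+\sqrt\tau Z)$. As $\tau\to0$, $G(\cdot,\tau)\to f_{d+4}$ uniformly. Hence $m(\tau)\to n$ and $I(\tau)\to p_d$. By the heat equation and (4.4),
$$I'=Hm'+\tfrac12H_m=(G+4G_{mm})m'+2G_{mm}+2G_{mmm}=G\,(m'-\zeta)=G\tau\zeta'<0 .$$
So $I(\tau)<p_d$ for all $\tau>0$.

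If $U\sim N(m_0,\tau)$ and $EF_d(U)>p_d$, it follows that $m_0>m(\tau)$. Hence $Ef'_{d+4}(U)=G_m(m_0,\tau)<0$. ∎

We now prove the proposition. Since $\nu$ is saturated, $Q_\nu$ has an independent summand $v\chi_d^2$. Its distribution function is therefore strictly increasing wherever it is positive. By right continuity in $t$, we may assume $P(Q_\nu\le t)>p_d$.

We may also assume that $\mu$ and $\nu$ have equal mass. Indeed, adding the missing mass to $\mu$ at zero increases $Q_\mu$ and preserves $\mu\preceq\nu$.

Put $\Delta(c)=\nu((c,\infty))-\mu((c,\infty))\ge0$ and
$$\nu_h=\nu|_{[0,h]}+\Delta(h)\delta_h+\mu|_{(h,\infty)},\qquad0\le h\le v .$$
Then $\nu_0=\mu$ and $\nu_v=\nu$. The tail function of $\nu_h$ agrees with that of $\nu$ below $h$, and with that of $\mu$ from $h$ on. Integration by parts in (3.1) yields
$$\log L_{\nu_h}(z)=\log L_\mu(z)+\int_0^h\frac{2z^2\Delta(c)}{(1+2cz)^2}\,dc. \tag{4.6}$$

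For $c>0$ we have $\nu_c\ge d\,\ell[0,c]$. So $Q_{\nu_c}$ has the law of $c(\chi_d^2+W_c)$, where $W_c=c^{-1}Q_{\nu_c-d\ell[0,c]}$ is independent of $\chi^2_d$. Put
$$u(c)=P(Q_{\nu_c}\le t)=EF_d(t/c-W_c).$$
As functions of $t$, the quantities $u(c)$ and $c^{-2}Ef'_{d+4}(t/c-W_c)$ have the Laplace transforms $L_{\nu_c}(z)/z$ and $zL_{\nu_c}(z)/(1+2cz)^2$. Therefore (4.6) implies, for $0<h\le v$,
$$u(v)-u(h)=2\int_h^v\frac{\Delta(c)}{c^2}\,Ef'_{d+4}(t/c-W_c)\,dc .$$
This holds for every $t$, since both sides are continuous in $t$.

By Lemmas 4.1 and 4.2, the integrand is nonpositive whenever $u(c)>p_d$. So the continuous function $u$ is nonincreasing on every interval where it exceeds $p_d$. Since $u(v)>p_d$, we get $u(h)\ge u(v)$ for all $h\in(0,v]$. Finally, (4.6) shows that $Q_{\nu_h}\to Q_\mu$ weakly as $h\to0$. Hence
$$P(Q_\mu\le t)\ge\limsup_{h\to0}u(h)\ge u(v)=P(Q_\nu\le t).\qquad∎$$

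## 5. Proof of Theorem 2.2

*(i)* Fix $\epsilon$ and let $r\to\infty$. Then $\theta_1\to1$. At $x=\theta$, the coordinates $j\ge2$ contribute at most $4^{-r}$ to the means of the true and posterior squared losses.

Put $h=\epsilon^2/(1+\epsilon^2)$ and define $z$ by $2\Phi(z)-1=p$. The coverage at $\theta$ tends to
$$P\big(|\sqrt{1-h}\,Z+\sqrt h|\le z\big)=p+\tfrac16\,z(z^2-3)\,\Phi'(z)\,h^2+O(h^3),$$
where the right side is the Taylor expansion at $h=0$. Since $p<p_1$ means $z^2<3$, it suffices to take $\epsilon$ small and then $r$ large.

For (ii) and (iii) we need a concentration bound. Let $N$ be the least $j$ with $s_j>\theta_j$. Then $N\to\infty$ as $\epsilon\to0$. Put $R=\sum v_j$, which is the minimax linear risk of [8]. By A1,
$$v_j\le\min(s_j^2,\theta_j^2)\le\theta_{N-1}^2=O(N^{-2r-1})\quad\text{for all }j,$$
and $w_j\ge1/4$ for $j\ge N$. Hence
$$\tfrac14P_0N^{-2r}\le\sum_jw_j\theta_j^2\le R=O(N^{-2r}),\qquad\max_jv_j=O(R/N). \tag{5.1}$$
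The mean of $Q_\mu$ is the mass of $\mu$, and its variance is $4\int c\,\mu(dc)$. So, if $\mu$ has mass $O(R)$ and support in $[0,\max v_j]$, then
$$Q_\mu=EQ_\mu+o_P(R). \tag{5.2}$$
In particular, $\rho_p^2=R(1+o(1))$.

*(ii)* At $x=\kappa\theta$ the mean of $\|\hat x-x\|^2$ is $R+(\kappa^2-1)\sum w_j\theta_j^2$. By (5.1) it exceeds $R$ by at least a fixed positive multiple of $R$. Now apply (5.2).

*(iii)* Fix $\kappa\in(1-\eta,1)$. The variables $T_k=k^{2r}\sum_{j\ge k}\theta_j^2(Z_j^2-1)$ satisfy $ET_k^4=O(k^{-2})$, so $T_k\to0$ almost surely. Hence there is a $k_0$ such that the random sequence $X_j=\kappa\theta_jZ_j1_{\{j\ge k_0\}}$ lies in $B(\theta)$ with probability $q>0$. Neither $k_0$ nor $q$ depends on $\epsilon$.

Take $x=X$ in (2.1). Given $y$, the $X_j$ with $j\ge k_0$ are independent and Gaussian, with variances at least $\kappa^2v_j$. By Anderson's inequality [1], a ball of given radius has the largest Gaussian measure when it is centred at the mean. Together with (5.1) and (5.2), this gives
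$$P\big(\|\tilde x-X\|\le(1-\eta)\rho_p\big)\le P\Big(\kappa^2\sum_{j\ge k_0}v_jZ_j^2\le(1-\eta)^2\rho_p^2\Big)\to0 .$$
By assumption, $P(\|\tilde x-X\|\le\tilde\rho\mid X\in B(\theta))\ge p$. Therefore
$$P\big(\tilde\rho>(1-\eta)\rho_p\mid X\in B(\theta)\big)\ge p-o(1)/q .$$
The left side is at most the supremum in (iii). ∎

## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* 6 (1955).

[2] T. B. Armstrong, M. Kolesár, M. Plagborg-Møller, Robust empirical Bayes confidence intervals, *Econometrica* 90 (2022).

[3] M. E. Bock, P. Diaconis, F. W. Huffer, M. D. Perlman, Inequalities for linear combinations of gamma random variables, *Canad. J. Statist.* 15 (1987).

[4] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, 1992.

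[5] I. Castillo, R. Nickl, Nonparametric Bernstein–von Mises theorems in Gaussian white noise, *Ann. Statist.* 41 (2013).

[6] D. D. Cox, An analysis of Bayesian inference for nonparametric regression, *Ann. Statist.* 21 (1993).

[7] A. Ehrhard, Symétrisation dans l'espace de Gauss, *Math. Scand.* 53 (1983).

[8] M. Ermakov, On one property of Tikhonov regularization algorithm, arXiv preprint, April 2017.

[9] M. Ermakov, On minimax nonparametric estimation of signal in Gaussian noise, arXiv:1710.00576.

[10] D. Freedman, On the Bernstein–von Mises theorem with infinite-dimensional parameters, *Ann. Statist.* 27 (1999).

[11] E. Hallman, Extremal bounds for Gaussian trace estimation, arXiv:2411.15454.

[12] D. M. Kaplan, X. Liu, Confidence intervals for intentionally biased estimators, arXiv:2502.00450.

[13] B. T. Knapik, A. W. van der Vaart, J. H. van Zanten, Bayesian inverse problems with Gaussian priors, *Ann. Statist.* 39 (2011).

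[14] V. Spokoiny, Bayesian inference for nonlinear inverse problems, arXiv:1912.12694.

[15] B. Szabó, A. W. van der Vaart, J. H. van Zanten, Frequentist coverage of adaptive nonparametric Bayesian credible sets, *Ann. Statist.* 43 (2015).

[16] G. J. Székely, N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms, *Probab. Theory Related Fields* 126 (2003).

[17] K. Yano, K. Kato, On frequentist coverage errors of Bayesian credible sets in moderately high dimensions, arXiv:1803.03450.
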